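\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}

\title{On the randomization required by the LP formulation of optimal control problems for jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many actions must be mixed by an optimal solution of the occupation-measure linear program for a discounted jump-diffusion control problem in $\R^N$. The action space is compact, and the data are continuous, and bounded and Lipschitz in the state. If the L\'evy measure is finite, $N(N+3)/2+3$ actions per state suffice. For every infinite L\'evy measure and every action space, we construct a pure-jump system in which any continuous randomized policy can be enforced. This means that, for a suitable cost which is smooth in the state, the optimal policy is unique, is absolutely continuous with respect to the prescribed one, and equals it except during an arbitrarily small fraction of discounted time. Thus, even on the real line, all optimal relaxed controls may be atomless. Atomless optimal controls are also forced for $dX=u\,dZ$ with a suitable subordinator $Z$, and for suitable uniformly elliptic kernels arbitrarily close to a truncated stable kernel.
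\end{abstract}

\section{Introduction}

This note is about the minimizers of the linear program (LP) attached to a controlled jump-diffusion. A solution of the LP is a measure on pairs of states and actions, so it prescribes a probability law on the actions at each state. We ask how complicated these laws have to be. The answer depends on whether the L\'evy measure is finite. If it is, finitely many actions suffice. If it is not, essentially any randomized policy can be the only optimal one.

The LP approach to controlled Markov processes was developed by Stockbridge \cite{stock}, Bhatt and Borkar \cite{bb}, and Kurtz and Stockbridge \cite{ks}, who represent feasible measures by relaxed controls. Buckdahn et al \cite{bgq} identified the value of the LP for diffusions through its dual. Serrano \cite{serrano} did the same for jump-diffusions with controlled jump amplitude, allowing infinitely many small jumps. We work in his setting. Relaxed controls for controlled jumps were studied by Kushner \cite{kushner}.

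Without jumps, an action affects the generator at a given state through finitely many numbers. Carath\'eodory's theorem then reduces relaxed controls to finite mixtures, as in the sliding regimes of Gamkrelidze \cite{gam}, and a convexity hypothesis reduces them to ordinary controls, see El Karoui et al \cite{ekhj}. A non-degenerate Brownian part allows one to use measurable minimizers of the Hamiltonian as feedbacks, see Krylov \cite{krylov} and, for finite L\'evy measures, Arapostathis et al \cite{acpz}. This rests on estimates of Aleksandrov--Bakelman--Pucci type. Guillen and Schwab \cite{gs} proved such an estimate for special pure-jump kernels, and Jiang and Xu \cite{jx} recently showed that the $L^p$ estimate fails for general kernels comparable to a stable one. We know of no published result showing that controlled jumps can make infinite mixtures necessary. We prove that they can, even under uniform ellipticity, and that one can prescribe the mixture.

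The reason is that small jumps let one real coordinate store infinitely many averages of the control. Jumps of one size can turn the phase $nX_t \bmod 2\pi$ at a speed proportional to the current average of a function $\phi$ of the action. If the cost forbids $\phi>0$ on a short arc of phases, the phase cannot wind forward, and this bounds the average of $\phi$. We call such an arc a valve. The difficulty is to combine infinitely many conflicting valves while keeping the process out of them for most of the time.

Section 2 fixes the setting and states the results. Section 3 builds the cost function from an abstract valve property. Section 4 verifies this property for three kinds of systems and proves the theorems.

\section{LP formulation and randomized policies}

Let $\nu$ be a L\'evy measure on $E=\R^N\setminus\{0\}$, let $\mathcal N$ be a Poisson random measure with intensity $\nu(dz)\,dt$ and compensated version $\tilde{\mathcal N}$, and let $W$ be a Brownian motion. Let $U$ be a compact metric space. An \emph{admissible control} is a predictable $U$-valued process, and its state process solves
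\begin{align*}
dX_t={}&b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t+\int_{|z|<1}\eta(X_{t-},u_t,z)\,\tilde{\mathcal N}(dz,dt)\\
&+\int_{|z|\ge1}\eta(X_{t-},u_t,z)\,\mathcal N(dz,dt),\qquad X_0=x.
\end{align*}
We call $(U,\nu,b,\sigma,\eta)$ a \emph{system}. The discount rate $c>0$ is fixed. Given a cost $h$, the value $V(x)$ is the infimum of $\Exp\int_0^\infty e^{-ct}h(X_t,u_t)\,dt$ over admissible controls. Write $|f|_0$ for the supremum norm, and $|f|_1$ for $|f|_0$ plus the Lipschitz constant. We assume:
\begin{enumerate}
\item[(A1)] $b,\sigma,h$ are continuous, and $|b(\cdot,u)|_1+|\sigma(\cdot,u)|_1+|h(\cdot,u)|_1\le K$.
\item[(A2)] $\eta$ is Borel and continuous in $(x,u)$, and $|\eta(\cdot,u,z)|_1\le\ell(z)$ for a finite Borel function $\ell$ with $\ell(z)\le K|z|$ when $|z|<1$.
\end{enumerate}
Compared with \cite{serrano}, we state continuity in $u$ explicitly, need no moments of the large jumps, and take test functions in $\calC^2_{\rm b}(\R^N)$. The generator is
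\begin{align*}
L^uf(y)={}&\langle b(y,u),Df(y)\rangle+\tfrac12\Tr[\sigma\sigma^*(y,u)D^2f(y)]\\
&+\int_E\bigl\{f(y+\eta(y,u,z))-f(y)-\one_{|z|<1}\langle\eta(y,u,z),Df(y)\rangle\bigr\}\,\nu(dz).
\end{align*}
A finite measure $\mu\ge0$ on $\R^N\times U$ is \emph{feasible} at $x$ if
\begin{equation}\label{lp}
\int(cf-L^uf)(y)\,\mu(dy,du)=f(x)\qquad\text{for all }f\in\calC^2_{\rm b}(\R^N).
\end{equation}
The LP minimizes $\int h\,d\mu$ over these measures, and its value is $\rho(x)$. Discounted occupation measures are feasible by It\^o's formula, so $\rho\le V$.

The minimum is attained. Indeed, feasible measures have mass $1/c$, and $L^uf(y)$ is bounded and continuous in $(y,u)$. Let $f\ge0$ be smooth, with $f(0)=0$ and $f=1$ outside the unit ball, and put $f_R(y)=f((y-x)/R)$. Then $\sup_u|L^uf_R|_0\to0$ as $R\to\infty$. So the feasible set is tight and weakly closed.

Let $\calP(U)$ be the space of probability measures on $U$ with the weak topology. A \emph{policy} is a Borel map $\pi:\R^N\to\calP(U)$. Every feasible measure has the form $m\otimes\pi=m(dy)\pi(y,du)$. A superscript $\pi$, as in $L^\pi f(y)$ or $h^\pi(y)$, denotes the average over $u$ with respect to $\pi(y)$.

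A \emph{relaxed control} from $x$, on any filtered probability space, consists of a progressively measurable $\calP(U)$-valued process $q$ and an adapted c\`adl\`ag process $X$ with $X_0=x$, such that
\[
f(X_t)-\int_0^t\!\int_U L^uf(X_s)\,q_s(du)\,ds
\]
is a martingale for all $f\in\calC^2_{\rm b}(\R^N)$. It is \emph{optimal} if $\Exp\int_0^\infty\!\int_Ue^{-ct}h(X_t,u)\,q_t(du)\,dt=\rho(x)$. Admissible controls correspond to $q_t=\delta_{u_t}$.

\begin{definition}\label{enf}
A continuous policy $\pi_0$ is \emph{enforceable} in a system if the following holds for each $\eps>0$. There are a continuous cost $h\ge0$, bounded together with each of its derivatives in the state variable, and a policy $\pi^*$ with $\pi^*(y)\ll\pi_0(y)$ for all $y$, such that for every initial state $x$:
\begin{enumerate}
\item[(i)] $V(x)=\rho(x)=0$;
\item[(ii)] every optimal solution of the LP has the form $m\otimes\pi^*$ and satisfies $c\,m(\{\pi^*\ne\pi_0\})\le\eps$;
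\item[(iii)] every optimal relaxed control satisfies $q_t=\pi^*(X_t)$ for almost every $t$, almost surely.
\end{enumerate}
\end{definition}

A compact set $A\subset\R$ is a \emph{Kronecker set} if every continuous function of modulus one on $A$ is a uniform limit of functions $v\mapsto e^{isv}$ with $s\in\R$. Finite rationally independent sets are Kronecker sets, and so are some Cantor sets, see Rudin \cite[Chapter 5]{rudin}. Write $[y]$ for the class of $y$ in $\T^N=\R^N/\mathbb Z^N$, and put $\Delta_zf(y)=f(y+z)+f(y-z)-2f(y)$. We can now state the main result.

\begin{theorem}\label{main}
In each of the following systems $\sigma=0$, the coefficients do not depend on the state, and \emph{(A1)--(A2)} hold.
\begin{enumerate}
\item[(a)] Let $N\ge1$, let $\nu$ be any L\'evy measure with $\nu(E)=\infty$, and let $U$ be any compact metric space. There are $b$ and $\eta$ for which every continuous policy is enforceable.
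\item[(b)] Let $N=1$, and let $U\subset\R$ be compact and contain a Kronecker set $A$. There is a driftless subordinator $Z$ such that, in the system $dX_t=u_t\,dZ_t$, every continuous policy carried by $A$ is enforceable.
\item[(c)] Let $N\ge1$, $\alpha\in(0,2)$ and $\kappa_0\in(0,\frac12]$. Let $U=A\times\T^N$, with $A$ any compact metric space. There is a system with generator
\[
L^uf(y)=\frac12\int_{|z|<1}\Delta_zf(y)\,\frac{a(u,z)}{|z|^{N+\alpha}}\,dz,\qquad |a-1|\le\kappa_0,
\]
in which the policy $y\mapsto\lambda_0(y)\otimes\delta_{[y]}$ is enforceable for every continuous $\lambda_0:\R^N\to\calP(A)$.
\end{enumerate}
\end{theorem}

The complementary statement is much easier, and we do not try to optimize its constant.

\begin{theorem}\label{finite}
Assume \emph{(A1)--(A2)} and $\nu(E)<\infty$. For every $x$, the LP has an optimal solution $m\otimes\pi$ in which each $\pi(y)$ is carried by at most $N(N+3)/2+3$ points.
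\end{theorem}

In Theorem \ref{main}(a), take $U=\{1,\dots,n\}$ and let $\pi_0$ be uniform. Then every optimal solution mixes all $n$ actions for most of the time, however large $n$ is and even if $N=1$. Next take $U=[0,1]$ and let $\pi_0$ be Lebesgue measure. Then every optimal relaxed control has a density at almost every time. No admissible control is optimal, and neither is any finite or countable mixture, whatever its dependence on the past. Hence \emph{a L\'evy measure is finite if and only if every problem driven by it and satisfying (A1)--(A2) has an optimal policy with finite supports}. Parts (b) and (c) give atomless examples in the same way. The costs are specially constructed, and we make no claim about generic costs or about $\eps=0$.

\section{Valves and construction of the cost}

Fix a compact metric space $A$ and a set $\calQ$ of probability measures on $\R^N\times A$, with coordinates $(y,v)$. A \emph{cube} is a half-open dyadic cube in $\R^N$. For $P\in\calQ$, a Borel set $B\subset\R^N$ and $\phi\in\calC(A)$, write $P(B)=P(B\times A)$ and
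\[
F_\phi(B)=\Exp_P[\one_B(y)\phi(v)].
\]
All partitions and constants below are chosen independently of $P$.

\begin{definition}\label{valves}
The set $\calQ$ \emph{admits valves} if none of its members charges the boundary of a cube, and the following holds. Given a cube $J$, a function $\phi\in\calC(A)$ with $|\phi|_0\le1$, and $\gamma>0$, one can partition $J$ into finitely many cubes, each declared a \emph{valve} or \emph{free}, so that
\begin{equation}\label{V}
F_\phi(J)\le\gamma,\qquad -F_\phi(O)\le\sum_{I\text{ free}}F_\phi(I)^++\gamma
\end{equation}
for every $P\in\calQ$ under which $\phi(v)\le0$ almost surely on the union $O$ of the valves.
\end{definition}

The first inequality says that the valves impose a bound on the average of $\phi$. The second says that they are used only to the extent that this bound is violated on the free cubes. We first combine finitely many such bounds. For a continuous map $\lambda:\bar J\to\calP(A)$, put
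\[
d(J,\lambda)=\sup_{|\varphi|_1\le1}\Bigl|\Exp_P\Bigl[\one_J(y)\Bigl(\varphi(v)-\int_A\varphi\,d\lambda(y)\Bigr)\Bigr]\Bigr|.
\]

\begin{lemma}\label{cycle}
Suppose that $\calQ$ admits valves. Let $J$ be a cube, let $\lambda:\bar J\to\calP(A)$ be continuous, and let $\gamma\in(0,1]$. There are a constant $M$ and a finite partition of $J$ into strictly smaller cubes, each a valve or free, with the following properties.
\begin{enumerate}
\item[(i)] Each valve $I$ has a closed set $C_I\subset A$ and a continuous map $\lambda_I:\bar I\to\calP(A)$ such that $\lambda_I(y)\ll\lambda(y)$ and $\lambda_I(y,C_I)=1$.
\item[(ii)] If $P\in\calQ$ and $v\in C_I$ almost surely on each valve $I$, then
\[
d(J,\lambda)\le\gamma,\qquad \sum_{I\text{ valve}}P(I)\le M\sum_{I\text{ free}}d(I,\lambda)+\gamma.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finitely many lower bounds.}
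Put $\beta=\gamma/8$ and fix $y_0\in\bar J$. Choose disjoint compact sets $K_1,\dots,K_p\subset A$ of diameter less than $\beta$, each of positive $\lambda(y_0)$-measure, with total measure greater than $1-\beta$. Choose Lipschitz functions $\psi_i:A\to[0,1]$ with disjoint supports of diameter at most $\beta$, such that $C_i=\{\psi_i=1\}$ is a neighborhood of $K_i$. Choose $0<r_i<\lambda(y_0,K_i)$ with
\[
\delta:=1-\sum_ir_i\in(0,\beta).
\]
By the portmanteau theorem,
\begin{equation}\label{net}
\lambda(y,\operatorname{int}C_i)>r_i,\qquad i=1,\dots,p,
\end{equation}
for $y$ near $y_0$. By compactness we can split $J$ into $k\ge2$ cubes $Q$, each with its own data $(\psi_i,r_i)$ satisfying \eqref{net} on $\bar Q$. Put $\gamma'=\gamma/(8k)$. Fix one cube $Q$ and write $F_i=F_{r_i-\psi_i}$. We claim that
\begin{equation}\label{dQ}
d(Q,\lambda)\le4\beta P(Q)+2\sum_iF_i(Q)^+.
\end{equation}
Pick $v_i\in C_i$. Let $\vartheta$ be a positive measure on $A$ of mass $s$, and let $|\varphi|_1\le1$. Using $|t|=t+2(-t)^+$, we get
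\begin{align*}
\Bigl|\vartheta(\varphi)-s\sum_ir_i\varphi(v_i)\Bigr|
&\le\beta s+\sum_i|\vartheta(\psi_i)-sr_i|+s-\sum_i\vartheta(\psi_i)\\
&=(\beta+\delta)s+2\sum_i(sr_i-\vartheta(\psi_i))^+.
\end{align*}
Apply this to $P(Q\times\cdot)$ and to $\Exp_P[\one_Q\lambda(y)]$. For the latter measure the last sum vanishes by \eqref{net}. This proves \eqref{dQ}.

\emph{Step 2: imposing the bounds in cyclic order.}
Choose an integer $T$ and then $\tau>0$ such that
\[
2/(\delta T)\le\gamma',\qquad 2Tp\tau\le\delta\gamma'.
\]
Start from $\mathcal I_0=\{Q\}$. For $n=1,\dots,Tp$, let $i\in\{1,\dots,p\}$ be congruent to $n$ modulo $p$. Apply Definition \ref{valves} to each cube of $\mathcal I_{n-1}$, with $\phi=r_i-\psi_i$ and with tolerances of sum at most $\tau$. Let $\mathcal I_n$ be the family of resulting free cubes, and $O_n$ the union of the resulting valves. Give each of these valves $I$ the set $C_I=C_i$ and the map
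\[
\lambda_I(y,dv)=\frac{w_i(v)\,\lambda(y,dv)}{\int w_i\,d\lambda(y)},
\]
where $w_i\ge0$ is continuous and positive exactly on $\operatorname{int}C_i$. Then (i) follows from \eqref{net}. The final partition of $Q$ consists of all these valves and the free cubes of $\mathcal I_{Tp}$.

Let $P$ be as in (ii). Put
\[
o_n=P(O_n),\qquad D_j(n)=\sum_{I\in\mathcal I_n}F_j(I)^+,\qquad D(n)=\sum_jD_j(n)\in[0,1].
\]
Almost surely on $O_n$ we have $\psi_i(v)=1$, and $\psi_j(v)=0$ for $j\ne i$. So \eqref{V} and the additivity of $F_j$ give
\begin{equation}\label{three}
\begin{gathered}
D_i(n-1)\le\tau,\qquad (1-r_i)o_n\le D_i(n)+\tau,\\
D_j(n-1)\le D_j(n)+r_jo_n\quad(j\ne i).
\end{gathered}
\end{equation}
Since $\sum_{j\ne i}r_j=1-r_i-\delta$, adding these inequalities yields
\begin{equation}\label{lyap}
D(n-1)+\delta o_n\le D(n)+2\tau.
\end{equation}
This is the familiar workload argument for a queue with load $\sum r_j<1$. Summing over $n$, we obtain
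\begin{equation}\label{sum}
\sum_no_n\le D(Tp)/\delta+\gamma'\le2/\delta.
\end{equation}
Hence one of the $T$ rounds $n_0<n\le n_0+p$ has $\sum o_n\le2/(\delta T)\le\gamma'$. Each index $j$ is treated in this round, so the first and third inequalities of \eqref{three} give $D_j(n_0)\le\tau+r_j\gamma'$. By \eqref{lyap},
\[
D(0)\le p\tau+\gamma'+2n_0\tau\le2\gamma'.
\]
Now \eqref{dQ} gives $d(Q,\lambda)\le4\beta P(Q)+4\gamma'$. Summing over the $k$ cubes $Q$ proves the first inequality of (ii).

Finally, \eqref{net} implies $F_j(I)^+\le|\psi_j|_1\,d(I,\lambda)$ for every cube $I\subset Q$. Insert this bound in $D(Tp)$ in \eqref{sum} and sum over $Q$. This proves the second inequality, with $M$ the largest of the $k$ numbers $\delta^{-1}\sum_j|\psi_j|_1$.
\end{proof}

The set $\Gamma$ in the next lemma will be the zero set of the cost.

\begin{lemma}\label{force}
Suppose that $\calQ$ admits valves. Let $\lambda_0:\R^N\to\calP(A)$ be continuous and let $\eps\in(0,1)$. There are a closed set $\Gamma\subset\R^N\times A$, with a non-empty section above each $y$, and a Borel map $\lambda^*:\R^N\to\calP(A)$, with $\lambda^*(y)\ll\lambda_0(y)$ for all $y$, such that the following holds. If $P\in\calQ$ and $P(\Gamma)=1$, then $\lambda^*(y)$ is the conditional law of $v$ given $y$, and $P(\{\lambda^*\ne\lambda_0\})\le\eps$.
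\end{lemma}

\begin{proof}
We define successive partitions of $\R^N$, called generations. Each cube $J$ in them has a target $\lambda_J$ and a tolerance $\gamma_J>0$. Generation $0$ consists of the unit cubes, with target $\lambda_0$ and tolerances of sum at most $\eps/4$. The children of $J$ are the cubes obtained by applying Lemma \ref{cycle} to $(J,\lambda_J,\gamma_J)$, which also gives a constant $M_J$. A free child keeps the target of $J$. A valve $I$ receives the target $\lambda_I$ of that lemma. The tolerances of the children are chosen with sum at most $\gamma_J/(2+M_J)$.

The cubes of generation $n$ then have side at most $2^{-n}$, and their tolerances have sum at most $2^{-n-2}\eps$. Let $\lambda_n(y)$ be the target at $y$ in generation $n$. Thus $\lambda_{n+1}(y)\ll\lambda_n(y)$.

Let $\Gamma$ be the set of $(y,v)$ such that $v\in C_I$ for every valve $I$, of any generation, whose interior contains $y$. This set is closed. Its section above $y$ contains the intersection of the supports of the measures $\lambda_n(y)$. These supports are non-empty, compact and decreasing, so the section is non-empty. If $y$ lies in finitely many valves, let $\lambda^*(y)$ be the eventual value of $\lambda_n(y)$. Otherwise let $\lambda^*(y)=\lambda_0(y)$.

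Let $P\in\calQ$ with $P(\Gamma)=1$. Boundaries of cubes are null, so Lemma \ref{cycle}(ii) applies to every cube $J$ of every generation. Its first inequality gives $d(J,\lambda_J)\le\gamma_J$. Its second inequality, combined with the first for the free children, shows that the valves among the children of $J$ have total probability at most $2\gamma_J$. So the probabilities of all valves have sum at most $\eps$. This proves $P(\{\lambda^*\ne\lambda_0\})\le\eps$. By the Borel--Cantelli lemma, $\lambda_n(y)=\lambda^*(y)$ for all large $n$, almost surely.

Any cube $Q$ is a union of cubes of generation $n$ once $n$ is large. For $|\varphi|_1\le1$ we then have
\[
\Bigl|\Exp_P\Bigl[\one_Q(y)\Bigl(\varphi(v)-\int\varphi\,d\lambda_n(y)\Bigr)\Bigr]\Bigr|\le2^{-n-2}\eps.
\]
Letting $n\to\infty$ identifies $\lambda^*$ as the conditional law.
\end{proof}

\section{Small jumps and proofs of the theorems}

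We consider two situations. In the first, $A$ is a closed subset of $U$ and $\iota(y,v)=v$. In the second, $U=A\times\T^N$ and $\iota(y,v)=(v,[y])$. In both, we identify $\R^N\times A$ with a closed subset of $\R^N\times U$ through $(y,v)\mapsto(y,\iota(y,v))$. From now on, $\calQ$ is the set of probability measures $P$ on this subset such that
\begin{equation}\label{Q}
|\Exp_P[L^uf(y)]|\le2c|f|_0\qquad\text{for all }f\in\calC^2_{\rm b}(\R^N).
\end{equation}
A sequence of functions $H_k(y,v)$ is \emph{negligible} if $\sup_{P\in\calQ}|\Exp_PH_k|\to0$. By \eqref{Q}, $L^uf_k(y)$ is negligible whenever $|f_k|_0\to0$.

Fix a sequence $(\chi_k,l_k)_{k\ge1}$, every tail of which is dense in
\[
\{\chi\in\calC(A):|\chi|_0\le1\}\times\{1,\dots,N\}.
\]
Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. In each of the next two lemmas we first verify the following property.
\begin{enumerate}
\item[(B)] For each closed face of a cube and each $\tau>0$, some open neighborhood of the face has probability at most $\tau$ under every $P\in\calQ$.
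\end{enumerate}
Property (B) implies that boundaries of cubes are null. It also implies that the indicator of a cube can be approximated in $L^1(P)$, uniformly in $P\in\calQ$, by smooth functions with compact support.

\begin{lemma}\label{wind}
In the first situation, suppose that
\[
L^uf(y)=\sum_{k\ge1}\Lambda_k\bigl[f(y+\zeta_k(u)e_{l_k})-f(y)\bigr],
\]
where $\zeta_k\in\calC(U)$ and, for some real numbers $n_k$,
\begin{gather}
\Lambda_k\ge2^k\Bigl(1+\sum_{j<k}\Lambda_j\Bigr),\label{c1}\\
\Lambda_k|\zeta_k|_0\Bigl(1+\sum_{j<k}|n_j|\Bigr)\le2^{-k},\label{c2}\\
\sup_A|e^{in_k\zeta_k}-e^{i\chi_k}|\le2^{-k}.\label{c3}
\end{gather}
Then $\calQ$ admits valves.
\end{lemma}

\begin{proof}
Let $G\in\calC^\infty_{\rm c}(\R^N)$, let $g$ be smooth and $2\pi$-periodic, and put $f_k(y)=\Lambda_k^{-1}G(y)g(n_ky_{l_k})$. In $L^uf_k$, the terms with index $j<k$ have sum $O(2^{-k})$ by \eqref{c1}. The Lipschitz constant of $f_k$ is $O(1+|n_k|)$, so the terms with $j>k$ have sum $O(2^{-k})$ by \eqref{c2}. For $u=v\in A$, the term $j=k$ equals
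\[
G(y)\bigl[g(n_ky_{l_k}+\chi_k(v))-g(n_ky_{l_k})\bigr]+O(2^{-k})
\]
by \eqref{c2} and \eqref{c3}. Also $|f_k|_0\to0$. Consequently, along any subsequence with $l_k=l$ and $\chi_k\to\chi$,
\begin{equation}\label{inv}
G(y)\bigl[g(n_ky_l+\chi(v))-g(n_ky_l)\bigr]\quad\text{is negligible.}
\end{equation}

To prove (B), consider a face in the hyperplane $\{y_l=s\}$. Take the constant function $\chi=2\pi/p$, where $p\ge7$ is an integer. Pass to a further subsequence along which $n_ks$ converges modulo $2\pi$. Choose $0\le g\le1$ equal to $1$ near the limit and supported in an arc shorter than $2\pi/p$. Choose $0\le G\le1$ equal to $1$ near the face. The $p$ translates of $g$ by multiples of $2\pi/p$ have sum at most $1$. Applying \eqref{inv} to them gives $\sup_P\Exp_P[G(y)g(n_ky_l)]\le2/p$ for large $k$. For large $k$ the integrand equals $1$ near the face. This proves (B), and so \eqref{inv} also holds for $G=\one_J$.

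Now let $J,\phi,\gamma$ be as in Definition \ref{valves}. A bar denotes the mean over a period. Choose $s>0$ and smooth $2\pi$-periodic functions $g_1,g_2$ such that, modulo $2\pi$,
\begin{gather*}
g_1\ge0,\qquad \bar g_1=1,\qquad \operatorname{supp}g_1\subset[-s,s],\\
0\le g_2\le1,\qquad \bar g_2\le\gamma/3,\qquad g_2=1\text{ on }[-2s,2s].
\end{gather*}
A primitive $g$ of $g_j-\bar g_j$ is periodic and satisfies
\[
\tau^{-1}[g(t+\tau\phi)-g(t)]=\phi\,(g_j(t)-\bar g_j)+O(\tau).
\]
Fix a small $\tau>0$ and apply \eqref{inv} with $\chi=\tau\phi$ and $l=1$. We obtain a number $n$ such that
\begin{equation}\label{flux}
\Bigl|\int_Jg_j(ny_1)\,F_\phi(dy)-\bar g_jF_\phi(J)\Bigr|\le\gamma/3,\qquad j=1,2,\quad P\in\calQ.
\end{equation}
Split $J$ into cubes on each of which $ny_1$ varies by less than $s$ and $g_2(ny_1)$ varies by less than $\gamma/3$. The valves are those on which $g_1(ny_1)$ is not identically zero. On their union $O$ we have $g_2(ny_1)=1$.

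If $\phi(v)\le0$ almost surely on $O$, then \eqref{flux} with $j=1$ gives $F_\phi(J)\le\gamma/3$. With $j=2$ it gives
\[
-\frac{2\gamma}3\le\int_Jg_2(ny_1)\,F_\phi(dy)\le F_\phi(O)+\sum_{I\text{ free}}F_\phi(I)^++\frac\gamma3.
\]
These are the two inequalities in \eqref{V}.
\end{proof}

Symmetric jumps do not turn a phase in a preferred direction. For part (c) we use them to bias its distribution instead, in the manner of a Riesz product \cite[Chapter V]{zygmund}. Put
\[
L_0f=\frac12\int_{\R^N}\Delta_zf\,|z|^{-N-\alpha}\,dz,
\]
an operator with symbol $-c_\alpha|\xi|^\alpha$ for some $c_\alpha>0$. For $j=1,2$, let $\beta_j$ be a smooth real radial function, equal to $1$ where $||\xi|-j|\le\frac14$ and to $0$ where $||\xi|-j|\ge\frac12$. Let $\omega_j(z)$ be $|z|^{N+\alpha}$ times the inverse Fourier transform of $c_\alpha|\xi|^\alpha\beta_j(\xi)$. Then $\omega_j$ is real and radial, and $|\omega_j(z)|\le C\min(|z|,|z|^{-1})$. With $n_k=2\pi8^k$ and $u=(v,\theta)\in A\times\T^N$, define
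\begin{equation}\label{a}
a(u,z)=1+\kappa\sum_{k\ge1}\chi_k(v)\bigl[4\cos(n_k\theta_{l_k})\,\omega_1(n_kz)-2\omega_2(n_kz)\bigr].
\end{equation}
The sum of the absolute values of the terms is uniformly bounded, and the series converges locally uniformly on $U\times E$. Fix $\kappa>0$ so small that $|a-1|\le\kappa_0$.

\begin{lemma}\label{ell}
In the second situation, let $L^u$ be the operator of Theorem \ref{main}(c), with $a$ given by \eqref{a}. Then $\calQ$ admits valves.
\end{lemma}

\begin{proof}
Put $Y_k(y)=\frac12[\cos(n_ky_{l_k})+\cos(2n_ky_{l_k})]$. Let $G$ be a real Schwartz function with compact spectrum, and let $k$ be so large that this spectrum lies in $\{|\xi|\le n_k/4\}$. Then $f_k=(-L_0)^{-1}(GY_k)$ is a Schwartz function. Estimating the $L^1$ norm of its Fourier transform gives $|f_k|_0=O(n_k^{-\alpha})$.

The operator $f\mapsto\frac12\int_{\R^N}\Delta_zf\,\omega_j(n_iz)|z|^{-N-\alpha}dz$ has symbol $c_\alpha|\xi|^\alpha\beta_j(\xi/n_i)$. It maps $f_k$ to $\frac12G\cos(jn_ky_{l_k})$ if $i=k$, and to $0$ otherwise. Since $2\cos^2t-\cos2t=1$, at $u=(v,[y])$ we obtain
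\[
\frac12\int_{\R^N}\Delta_zf_k(y)\frac{a(u,z)}{|z|^{N+\alpha}}\,dz=G(y)\bigl(\kappa\chi_k(v)-Y_k(y)\bigr).
\]
The left side differs from $L^uf_k(y)$ by $O(|f_k|_0)$. Thus, along any subsequence with $\chi_k\to\chi$,
\begin{equation}\label{rec}
G(y)\bigl(Y_k(y)-\kappa\chi(v)\bigr)\quad\text{is negligible.}
\end{equation}
By uniform approximation this holds for all $G\in\calC_0(\R^N)$.

To prove (B), take a face in $\{y_l=s\}$ and a subsequence with $l_k=l$ and $\chi_k\to0$. Since $s$ is dyadic, $Y_k=1$ on the face for large $k$. Let $G\in\calC_0(\R^N)$ satisfy $0\le G\le1$, with $G=1$ on the face. By \eqref{rec} we can successively choose large indices $k_1<\dots<k_p$ such that $\sup_P|\Exp_P[GY_{k_i}Y_{k_j}]|\le1/p$ for $i<j$. The average $S$ of the $Y_{k_i}$ then satisfies $\Exp_P[GS^2]\le2/p$. The open set $\{GS^2>\frac12\}$ contains the face and has probability at most $4/p$. So (B) holds, and \eqref{rec} extends to $G=\one_JH$ for every bounded continuous $H$.

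Let $J,\phi,\gamma$ be given, and take a subsequence with $\chi_k\to\phi$. Fix an integer $p$. We successively choose $k_1<\dots<k_p$ in this subsequence, and put $S_0=0$ and $S_j=p^{-1}\sum_{i\le j}Y_{k_i}$, so that
\[
\sup_P\bigl|\Exp_P[\one_JH(Y_{k_j}-\kappa\phi)]\bigr|\le1/p\qquad\text{for }H=1\text{ and }H=S_{j-1}^+.
\]
Put $\Sigma=\Exp_P[\one_J(S_p^+)^2]$. The case $H=1$ gives
\[
\kappa F_\phi(J)\le\Exp_P[\one_JS_p]+1/p\le\Sigma^{1/2}+1/p.
\]
The case $H=S_{j-1}^+$, together with $((s+t)^+)^2\le(s^+)^2+2s^+t+t^2$, gives
\[
\Sigma\le\int_J\Theta\,dF_\phi+\frac3p,\qquad \Theta=\frac{2\kappa}p\sum_{j=1}^pS_{j-1}^+\ge0.
\]
Approximate $\Theta$ on $J$ within $1/p$ by a non-negative function that is constant on the cubes of a finite partition. The valves are the cubes on which this function exceeds $t:=p^{-1/2}$. If $\phi(v)\le0$ almost surely on their union $O$, then
\[
0\le\Sigma\le tF_\phi(O)+t\sum_{I\text{ free}}F_\phi(I)^++4t^2\le5t.
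\]
Hence $\kappa F_\phi(J)\le\sqrt{5t}+t^2$ and $-F_\phi(O)\le\sum_{I\text{ free}}F_\phi(I)^++4t$. For large $p$ this is \eqref{V}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The systems.} In case (a), put $A=U$. Since $\nu$ is infinite, there are radii $1=r_0>r_1>\cdots$, tending to $0$, for which $\Lambda_k=\nu(r_k\le|z|<r_{k-1})$ satisfies \eqref{c1}. Successively choose $n_k\ge1/r_k$ so large that $\zeta_k=\chi_k/n_k$ satisfies \eqref{c2}. Condition \eqref{c3} is trivial. Set
\[
\eta(u,z)=\zeta_k(u)e_{l_k}\quad(r_k\le|z|<r_{k-1}),\qquad b(u)=\sum_k\Lambda_k\zeta_k(u)e_{l_k},
\]
and $\eta=0$ for $|z|\ge1$. Then $|\eta|\le|z|$. The series for $b$ converges uniformly and cancels the compensator, so the generator is that of Lemma \ref{wind}.

In case (b), take any $\Lambda_k$ satisfying \eqref{c1}. Choose real numbers $s_k$ with $|e^{is_kv}-e^{i\chi_k(v)}|\le2^{-k}$ on $A$. Successively choose $0<z_k\le2^{-k}/\Lambda_k$ so small that $\zeta_k(u)=z_ku$ satisfies \eqref{c2}, and put $n_k=s_k/z_k$. Let $Z$ be the driftless subordinator with L\'evy measure $\nu=\sum_k\Lambda_k\delta_{z_k}$. The equation $dX=u\,dZ$ has $\eta=uz$ and $b=u\int z\,\nu(dz)$, and Lemma \ref{wind} applies again.

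In case (c), put $\nu(dz)=\one_{|z|<1}|z|^{-N-\alpha}dz$ and $b=0$. The function \eqref{a} is radial in $z$. For $0<r<1$, define $\varrho(u,r)\in(0,1)$ by
\[
\int_{\varrho(u,r)}^1a(u,te_1)\,t^{-1-\alpha}\,dt=\int_r^1t^{-1-\alpha}\,dt.
\]
Since $a$ is continuous and $\frac12\le a\le\frac32$, the function $\varrho$ is continuous and $\varrho(u,r)\le(3/2)^{1/\alpha}r$. Put $\eta(u,z)=\varrho(u,|z|)z/|z|$ for $|z|<1$, and $\eta=0$ otherwise. This map satisfies (A2), is odd in $z$, and carries $\nu$ to $a(u,z)\nu(dz)$. So the generator is that of Lemma \ref{ell}.

\emph{The cost.} In all three cases $\calQ$ admits valves, and the policy $\pi_0(y)$ to be enforced is the image under $\iota(y,\cdot)$ of a measure $\lambda_0(y)\in\calP(A)$ that depends continuously on $y$. We may assume $\eps<1$. Take $\Gamma$ and $\lambda^*$ from Lemma \ref{force}, and let $\pi^*(y)$ be the image of $\lambda^*(y)$.

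The complement of $\Gamma$ in $\R^N\times U$ is a countable union of products $B_j\times U_j$ of open balls. Put $h(y,u)=\sum_j\eps_jf_j(y)g_j(u)$, where $f_j\ge0$ is smooth and positive exactly on $B_j$, and $g_j\ge0$ is continuous and positive exactly on $U_j$. If the numbers $\eps_j>0$ decrease fast enough, $h$ has the required regularity. Its zero set is $\Gamma$.

The closed set $\Gamma$ has non-empty compact sections, so it contains the graph of a Borel map $\hat u:\R^N\to U$. Use the admissible control $u_t=\hat u(X_{j\tau})$ for $t\in(j\tau,(j+1)\tau]$. Then
\[
\Exp\,h(X_t,u_t)\le K\,\Exp|X_t-X_{j\tau}|=O(\sqrt\tau)
\]
uniformly in $t$ as $\tau\to0$. Thus $0\le\rho\le V=0$, which is (i) of Definition \ref{enf}.

If $\mu$ is optimal for the LP, it is carried by $\Gamma$, and $c\mu$ satisfies \eqref{Q} by \eqref{lp}. Lemma \ref{force} gives (ii).

Finally, let $(q,X)$ be an optimal relaxed control with filtration $(\mathcal F_t)$. For $s\ge0$ and an event $B\in\mathcal F_s$ of positive probability, put
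\[
P=c\,\Exp\Bigl[\int_s^\infty e^{-c(t-s)}\,\delta_{X_t}\otimes q_t\,dt\Bigm|B\Bigr].
\]
This probability measure is carried by $\Gamma$, and the martingale property gives
\[
\Exp_P[L^uf]=c\,\Exp_Pf-c\,\Exp[f(X_s)\mid B].
\]
So $P\in\calQ$, and Lemma \ref{force} shows that its policy is $\pi^*$. For $\varphi\in\calC(U)$, put
\[
M_s=\int_0^se^{-ct}\Bigl(\int\varphi\,dq_t-\int\varphi\,d\pi^*(X_t)\Bigr)dt.
\]
We have shown that $\Exp[\one_B(M_\infty-M_s)]=0$ for all $s$ and $B\in\mathcal F_s$. Hence $M$ is a continuous martingale of finite variation, and it vanishes. Letting $\varphi$ range over a countable dense set proves (iii).
\end{proof}

For a finite L\'evy measure we pass to the chain observed at the jump times, as is done for piecewise deterministic processes in Davis \cite{davis}. We use the following case of the representation theorem of Bhatt and Borkar \cite{bb} and Kurtz and Stockbridge \cite{ks}. Let $B^u$ be a controlled diffusion generator with bounded continuous coefficients, let $r>0$, and let $\vartheta$ be a probability measure. Suppose that a finite measure $m\ge0$ and a policy $\pi$ satisfy
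\[
\int(rf-B^\pi f)\,dm=\int f\,d\vartheta\qquad\text{for all }f\in\calC^2_{\rm b}(\R^N).
\]
Then the martingale problem for $B^\pi$ has a solution $Y$ with initial law $\vartheta$ such that $m=\Exp\int_0^\infty e^{-rt}\delta_{Y_t}\,dt$.

\begin{proof}[Proof of Theorem \ref{finite}]
Put $\Lambda=\nu(E)$, $r=c+\Lambda$ and $Q^uf(y)=\int f(y+\eta(y,u,z))\,\nu(dz)$. Then $L^u=B^u+Q^u-\Lambda$, with $B^u$ as above. Let $m\otimes\pi$ be optimal at $x$. The constraint \eqref{lp} reads
\[
\int(rf-B^\pi f)\,dm=\int f\,d\vartheta,\qquad\vartheta=\delta_x+mQ^\pi.
\]
Normalize $\vartheta$, apply the representation theorem, and condition on $Y_0$. This gives a Borel kernel $R$ of mass $1/r$ and a Borel set $D$ such that $m=\vartheta R$, $\vartheta(D)=0$ and
\begin{equation}\label{res}
R(rf-B^\pi f)(y)=f(y),\qquad y\notin D,\quad f\in\calC^2_{\rm b}(\R^N).
\end{equation}
One set $D$ serves for all $f$, because a countable family of test functions approximates any $f$ boundedly and pointwise, together with two derivatives.

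The kernel $RQ^\pi$ has mass $\Lambda/r<1$, so $\vartheta=\sum_{n\ge0}\delta_x(RQ^\pi)^n$. The bounded Borel functions
\[
w_1=\sum_{n\ge0}(RQ^\pi)^nRh^\pi,\qquad w_2=\sum_{n\ge0}(RQ^\pi)^n\one_D
\]
therefore satisfy $w_1(x)=\rho(x)$ and $w_2(x)=0$.

Let $\Psi(y,u)$ be the vector formed by the $N(N+3)/2$ coefficients of $B^u$ at $y$ and the two numbers $h(y,u)+Q^uw_1(y)$ and $Q^uw_2(y)$. The mean of a bounded random vector lies in the convex hull of its range. By Carath\'eodory's theorem and the Jankov--von Neumann selection theorem, there is a universally measurable map $\pi':\R^N\to\calP(U)$ such that $\Psi^{\pi'}=\Psi^\pi$ everywhere and each $\pi'(y)$ is carried by at most $N(N+3)/2+3$ points. In particular $B^{\pi'}=B^\pi$, and
\[
w_1=Rh^{\pi'}+RQ^{\pi'}w_1,\qquad w_2=\one_D+RQ^{\pi'}w_2.
\]
Put $\vartheta'=\sum_{n\ge0}\delta_x(RQ^{\pi'})^n$ and $m'=\vartheta'R$, so that $\vartheta'=\delta_x+m'Q^{\pi'}$. Iterating the last two identities gives
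\[
\int h^{\pi'}dm'=w_1(x)=\rho(x),\qquad\vartheta'(D)=w_2(x)=0.
\]
We may therefore integrate \eqref{res} against $\vartheta'$, which shows that $m'\otimes\pi'$ is feasible. Its cost is $\rho(x)$, so it is optimal. Replacing $\pi'$ by a fixed Dirac mass on a suitable $m'$-null set makes it Borel.
\end{proof}

\end{document}
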